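# Preferring the Most Recent Fact: A Five-Way Complexity Classification for Binary Denial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference rules let users say which of two conflicting facts should be trusted, and the simplest such rule prefers the more recent fact. When dates are distinct, this rule selects a single optimal repair, which a sequential scan computes in polynomial time. We determine the exact data complexity of membership in this repair for every set of binary denial constraints. This covers all sets of functional dependencies and all DL-Lite ontologies with binary conflicts. The problem is always first-order rewritable, L-complete, NL-complete, CC-complete or P-complete, where CC is the class defined by comparator circuits. Each case is characterized by patterns in the conflict graph and is realized by at most three DL-Lite axioms. We also show that the first-order case is decidable. In that case, the repair remains first-order definable under any first-order preference rules, on all inputs where they induce a total priority relation.

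## 1 Introduction

Data that violates its constraints can still be queried through its *repairs*, the maximal consistent subsets. In the framework of Staworko, Chomicki, and Marcinkowski (2012), a *priority relation* between conflicting facts singles out the *optimal* repairs. Bienvenu et al. (2025) proposed to obtain this relation from *preference rules*, their first example being the rule that favors more recently added facts. They evaluate the resulting semantics by answer set programming, and their experiments show that this is hard to scale.

Once the preferences are given by a fixed rule, one can ask how much machinery a given set of constraints really needs. Can the repair be defined by an SQL view? Does graph reachability suffice, or is the computation inherently sequential? To our knowledge, this has not been settled even in the most favorable situation, where dates are distinct and the rule decides every conflict. The optimal repair is then unique and computable in polynomial time, and the known dichotomies for preferred repairs do not look inside this class.

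We answer the question, for the date rule with distinct dates, for all sets of binary denial constraints. These may use predicates of any arity, constants and inequalities. Section 2 recalls the setting. Section 3 states the main theorem: deciding whether a fact is kept is first-order rewritable or complete for one of L, NL, CC and P, according to which patterns occur in the conflict graph. It also states that first-order rewritability is decidable and gives consequences for other preference rules. Section 4 presents the three steps of the proof. The main difficulty is to show that the absence of a pattern always yields an algorithm, and for this we prove structure theorems for conflict graphs. We compare with earlier results in Section 5 and list open questions in Section 6. The appendix contains all proofs.

## 2 Preliminaries

**Knowledge bases.** We fix a finite set of predicates of maximum arity $k$. A *dataset* $\mathcal D$ is a finite set of facts. A *binary denial constraint* has the form $\varphi\to\bot$, where $\varphi$ is a conjunction of at most two relational atoms and of inequalities between their variables and constants. Throughout, $\mathcal T$ is a finite set of such constraints. Its *conflicts*, the minimal inconsistent sets of facts, have size at most two.

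Functional dependencies (FDs) are binary denial constraints. An ontology in a core dialect of DL-Lite has the same conflicts as some such $\mathcal T$ (Calvanese et al. 2007). Facts that are inconsistent on their own belong to no repair, and we discard them.

**Optimal repairs.** A *priority relation* $\succ$ is an acyclic relation that holds only between conflicting facts. It is *total* if it orients every conflict. For total $\succ$, the Pareto-, globally- and completion-optimal repairs coincide, and there is exactly one (Staworko, Chomicki, and Marcinkowski 2012). We denote it by $\mathrm{Opt}(\mathcal D)$. It is the unique $I\subseteq\mathcal D$ such that

> (O) $I$ contains no conflict, and every fact of $\mathcal D\setminus I$ is in conflict with a preferred fact of $I$.

Hence $\mathrm{Opt}(\mathcal D)\subseteq\mathcal D'\subseteq\mathcal D$ implies $\mathrm{Opt}(\mathcal D')=\mathrm{Opt}(\mathcal D)$. The brave, AR and IAR semantics over optimal repairs all amount to querying $\mathrm{Opt}(\mathcal D)$. For arbitrary $\succ$, the *completion-optimal* repairs are those obtained from the total priority relations extending $\succ$.

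**Preference rules.** A preference rule derives $\mathsf{pref}(x_1,x_2)$ for two fact identifiers from a condition on the data and its metadata. The induced relation consists of the derived pairs that are conflicts (Bienvenu et al. 2025). We study the rule
$$\mathsf{Date}(x_1,y_1)\wedge\mathsf{Date}(x_2,y_2)\wedge y_2<y_1\to\mathsf{pref}(x_1,x_2).$$

A dataset is *ranked* if each fact has one date, distinct facts have distinct dates, and $<$ is a linear order. The rule then induces a total priority relation. We obtain $\mathrm{Opt}(\mathcal D)$ by scanning the facts from most to least preferred, *keeping* a fact if it conflicts with no kept fact and *rejecting* it otherwise. From now on, the words *earlier*, *later* and *time* refer to positions in this scan.

**Example 1.** Let $\mathcal T=\{\mathsf R(x,y)\wedge\mathsf R(y,z)\to\bot\}$, read as "nobody both supervises and is supervised". Suppose that $\mathsf R(a,b)$, $\mathsf R(b,c)$ and $\mathsf R(c,d)$ are dated 2026, 2025 and 2024. The first and third facts are kept. If the first is deleted, only the second is kept. A fact can thus affect facts with which it shares no constant.

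**Data complexity.** $\mathrm{Keep}(\mathcal T)$ is the problem of deciding, given a ranked dataset $\mathcal D$ and a fact $\alpha$, whether $\alpha\in\mathrm{Opt}(\mathcal D)$. It is *FO-rewritable* if first-order formulas over the data and the date order define $\mathrm{Opt}(\mathcal D)$. Hardness is always under $\mathrm{AC}^0$ reductions.

A *comparator* maps $(p,q)$ to $(p\wedge q,p\vee q)$. CC is the class of problems reducible to evaluating circuits of comparators without fan-out (Mayr and Subramanian 1992). We have $\mathrm L\subseteq\mathrm{NL}\subseteq\mathrm{CC}\subseteq\mathrm P$. These classes are closed under $\mathrm{AC}^0$ Turing reductions, and their function classes are closed under composition (for CC, see Cook, Filmus, and Lê 2014).

## 3 Classifying Theories via Conflict Graphs

### 3.1 Networks and Junctions

The *conflict graph* of $\mathcal T$ has all consistent facts as vertices and the conflicts as edges. We take a continuum of constants, so that new ones remain available after countably many have been used. This does not affect finite datasets. We identify a set of facts with the subgraph it induces. Two sets are *anticomplete* if they are disjoint and no edge joins them.

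Let $S$ be a finite set of constants that contains those of $\mathcal T$. The *support* $\mathrm{supp}_S(\alpha)$ of a fact $\alpha$ is $\mathrm{const}(\alpha)\setminus S$. We omit $S$ when it is clear. Permutations of the constants that fix $S$ pointwise are automorphisms of the conflict graph. The images of an object under them are its *$S$-conjugates*. An object is *$S$-invariant* if it equals all its $S$-conjugates.

**Definition 1.** A set of facts is *$S$-local* if it is $S$-invariant and any two adjacent facts in it have intersecting supports. An *$S$-network* is a connected $S$-local set with at least one edge. A *network* is an $S$-network for some $S$.

All supports in a network are nonempty. Two configurations with no common constant outside $S$ do not interact, yet they can be joined by a path. The complexity depends on the ways in which long paths can meet.

**Definition 2.** A *ray* in an $S$-network is a one-way infinite induced path in which each constant outside $S$ occurs finitely often. Its first vertex is its *root*. A *junction* consists of a finite set of facts of the network, its *core*, and finitely many rays, its *legs*. The core and legs are pairwise disjoint, and distinct legs share only finitely many constants. Only the root of a leg may have neighbors in the core or in another leg.

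**Definition 3.** We distinguish four kinds of junction, with roots $r_1,r_2,\dots$

- A *net* has an empty core and three pairwise adjacent roots.
- A *claw* has core $\{c\}$ and three pairwise nonadjacent roots, all adjacent to $c$.
- A *bowtie* has core $\{c\}$ and four roots, all adjacent to $c$. The edges between roots are exactly $r_1r_2$ and $r_3r_4$.
- A *dual claw* has three legs, the third of which is also a leg of some claw of the network. Its core and roots can be ranked so that $r_3$ is kept in exactly one of the four datasets obtained from them by deleting a subset of $\{r_1,r_2\}$.

By comparison, a claw ranked as $r_1,r_2,c,r_3$ keeps $r_3$ in three of the four datasets.

### 3.2 The Classification

**Theorem 1.** *Let $\mathcal T$ be a finite set of binary denial constraints. The first applicable case below gives the complexity of $\mathrm{Keep}(\mathcal T)$.*

1. *If some network contains a dual claw, it is P-complete.*
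2. *If some network contains a bowtie, it is CC-complete.*
3. *If some network contains a claw, it is NL-complete.*
4. *If there is a network, it is L-complete.*
5. *Otherwise, it is FO-rewritable.*

**Example 2.** All five cases occur with DL-Lite axioms. In the first four, the whole conflict graph is an $\emptyset$-network.

1. Take $\{\exists\mathsf R\sqsubseteq\neg\exists\mathsf R^-\}$, the theory of Example 1. Rank $r_1=\mathsf R(a,b)$, $r_2=\mathsf R(a',b)$, $\mathsf R(b,c)$, $\mathsf R(c,d)$, $r_3=\mathsf R(d,e)$ in this order, and extend the roots by $\mathsf R$-paths on new constants. This is a dual claw, whose third leg belongs to a claw centered at $\mathsf R(c,d)$.
2. Take $\{(\mathsf{funct}\ \mathsf R),(\mathsf{funct}\ \mathsf R^-)\}$. The conflict graph is the line graph of a complete bipartite graph. It has bowties and no claw.
3. Take $\{\mathsf A\sqsubseteq\neg\exists\mathsf R,\ \mathsf A\sqsubseteq\neg\exists\mathsf R^-\}$. There are claws, all centered at $\mathsf A$-facts, and no triangles. Since $\mathsf R$-facts have at most two neighbors, induction on time shows that the condition for keeping an $\mathsf A$-fact of a junction is a constant or a conjunction of conditions on single roots. The condition for keeping the root of a claw leg is the negation of such a condition, so there is no dual claw.
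4. Take $\{(\mathsf{funct}\ \mathsf R),(\mathsf{funct}\ \mathsf P^-),\mathsf R\sqsubseteq\neg\mathsf P\}$. The conflict graph is the line graph of a complete bipartite graph with every edge subdivided. It has neither claws nor bowties.
5. Take $\{(\mathsf{funct}\ \mathsf R),\mathsf A\sqsubseteq\neg\exists\mathsf R\}$. All facts of an $S$-network would have the same first argument, which would lie in $S$. Distinct facts would then have disjoint supports, so there is no network.

The last case can be recognized without looking at any data.

**Theorem 2.** *Given a finite set $\mathcal T$ of binary denial constraints, it is decidable whether $\mathrm{Keep}(\mathcal T)$ is FO-rewritable. If it is, a rewriting can be computed.*

The upper bounds extend to queries and, except for the logspace bound, to other preference rules.

**Corollary 1.** *Let $\mathcal T$ be a finite set of binary denial constraints or a DL-Lite ontology with binary conflicts.*

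- *(a) On ranked datasets, the upper bounds of Theorem 1 hold for every fixed conjunctive query under the brave, AR and IAR semantics over optimal repairs.*
- *(b) In case 5, for every fixed set of preference rules with first-order bodies, the optimal repair is first-order definable on the inputs where the rules induce a total priority relation.*
- *(c) Given any priority relation, some completion-optimal repair can be computed in NL in cases 3–5, and in CC in case 2.*

## 4 From Patterns to Complexity Bounds

### 4.1 Simulating Circuits

A ranked junction acts as a Boolean gate, and its legs can be joined into wires. We do not control the parity of a wire, which may therefore negate its signal. The patterns of Definition 3 give hardness for all parities.

**Proposition 1.** *Every network contains a net or a claw. If a network contains a net (resp. a claw, a bowtie, a dual claw), then $\mathrm{Keep}(\mathcal T)$ is hard for L (resp. NL, CC, P).*

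### 4.2 Computing the Repair Inside a Network

A set of constants *hits* a set of facts if each of the facts contains one of the constants. A set of facts is *thin* (over $S$) if it is hit by at most $k$ constants outside $S$. Adding these constants to $S$ shrinks every support, so thin sets can be handled by a recursion of bounded depth. We treat this recursion as an *oracle* that returns $\mathrm{Opt}$ of thin subsets of the input.

**Proposition 2.** *Let $K$ be an $S$-network without dual claws. On ranked subsets of $K$, and with a constant number of rounds of parallel oracle calls, $\mathrm{Opt}$ can be computed*

- *(a) in NL, if $K$ contains a claw;*
- *(b) in CC, if $K$ contains no claw;*
- *(c) in L, if $K$ contains neither a claw nor a bowtie.*

In (a), the network splits into thin parts that compute conjunctions, and the problem becomes reachability. In (b), the network is a line graph up to thin parts, and the problem becomes greedy matching. In (c), the matching instance collapses to a Boolean formula.

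### 4.3 Reducing to Networks

Arbitrary datasets need not lie in a local set. For instance, once a constant $a$ is put into $S$, a key makes all facts $\mathsf R(a,\cdot)$ conflict with each other. One can guess the value $b$ that survives and put it into $S$ too, but the same problem then arises for $b$. We show that, in the absence of dual claws, a bounded number of guesses suffices, provided that each connected component may use its own subset of the guessed constants.

**Proposition 3.** *From $\mathcal T$ and $s$ one can compute a number $b(s)$ with the following property. Assume that no $X$-network with $|X|\le b(s)$ contains a dual claw. Let $|S|\le s$ and let $I$ be a consistent dataset. Then there is a set $S'$ with $S\subseteq S'\subseteq S\cup\mathrm{const}(I)$ and $|S'|\le b(s)$ such that each connected component of the set of $S'$-conjugates of facts of $I$ is contained in an $X$-local set, for some $X$ with $S\subseteq X\subseteq S'$.*

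## 5 Related Work

Staworko, Chomicki, and Marcinkowski (2012) gave the greedy algorithm for optimal repairs. For FDs, there are dichotomies for globally-optimal repair checking (Fagin, Kimelfeld, and Kolaitis 2015), uniqueness of the Pareto-optimal repair (Kimelfeld, Livshits, and Peterfreund 2017) and cardinality repairs (Livshits, Kimelfeld, and Roy 2020). They separate polynomial time from intractability. The polynomial-time grounded semantics was introduced by Bienvenu and Bourgaux (2020) and implemented by Bienvenu et al. (2026). Its complexity was studied for whole languages, whereas we classify individual theories. Classifications that distinguish classes inside P are known for other problems, such as $\mathcal{EL}$ ontology-mediated queries (Lutz and Sabellek 2017) and consistent answers to path queries (Koutris, Ouyang, and Wijsen 2021).

In graph terms, $\mathrm{Opt}(\mathcal D)$ is the lexicographically first maximal independent set. Computing it is P-complete in general (Cook 1985) and CC-complete for line graphs (Mayr and Subramanian 1992; Cook, Filmus, and Lê 2014). The second item of Example 2 is thus a known result. Mayr and Subramanian also studied circuit evaluation as a function of the available gates, and our lower bounds follow that viewpoint.

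Proposition 2(b) rests on the three-in-a-tree theorem of Chudnovsky and Seymour (2010). Chudnovsky et al. (2020) used the resulting decomposition to reduce maximum weight independent set to maximum weight matching, and our Lemma 5 is an analogue for the greedy scan. Supports come from the theory of nominal sets (Bojańczyk, Klin, and Lasota 2014). The use of Ramsey theory to make a solution invariant under order-preserving maps appears, for example, in Klin et al. (2015).

## 6 Conclusion and Future Work

We have classified the data complexity of the repair selected by the date rule, for distinct dates and all binary denial constraints. We proved decidability only for the first-order case, and leave open whether the other four cases can be told apart effectively. It would also be interesting to treat constraints with three or more atoms or with order comparisons, and to classify the grounded semantics when dates may be tied.

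## References

Bienvenu, M., and Bourgaux, C. 2020. Querying and repairing inconsistent prioritized knowledge bases: Complexity analysis and links with abstract argumentation. In *KR*.

Bienvenu, M.; Bourgaux, C.; Inoue, K.; and Jean, R. 2025. A rule-based approach to specifying preferences over conflicting facts and querying inconsistent knowledge bases. In *KR*.

Bienvenu, M.; Bourgaux, C.; Jean, R.; and Mazzotta, G. 2026. Using ASP(Q) to handle inconsistent prioritized data. arXiv:2604.21603.

Bojańczyk, M.; Klin, B.; and Lasota, S. 2014. Automata theory in nominal sets. *Log. Methods Comput. Sci.* 10(3).

Calvanese, D.; De Giacomo, G.; Lembo, D.; Lenzerini, M.; and Rosati, R. 2007. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Autom. Reason.* 39(3).

Chudnovsky, M.; Pilipczuk, M.; Pilipczuk, M.; and Thomassé, S. 2020. Quasi-polynomial time approximation schemes for the maximum weight independent set problem in H-free graphs. In *SODA*.

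Chudnovsky, M., and Seymour, P. 2010. The three-in-a-tree problem. *Combinatorica* 30(4).

Cook, S. A. 1985. A taxonomy of problems with fast parallel algorithms. *Inf. Control* 64.

Cook, S. A.; Filmus, Y.; and Lê, D. T. M. 2014. The complexity of the comparator circuit value problem. *ACM Trans. Comput. Theory* 6(4).

Fagin, R.; Kimelfeld, B.; and Kolaitis, P. G. 2015. Dichotomies in the complexity of preferred repairs. In *PODS*.

Furst, M.; Saxe, J. B.; and Sipser, M. 1984. Parity, circuits, and the polynomial-time hierarchy. *Math. Syst. Theory* 17.

Kimelfeld, B.; Livshits, E.; and Peterfreund, L. 2017. Detecting ambiguity in prioritized database repairing. In *ICDT*.

Klin, B.; Kopczyński, E.; Ochremiak, J.; and Toruńczyk, S. 2015. Locally finite constraint satisfaction problems. In *LICS*.

Koutris, P.; Ouyang, X.; and Wijsen, J. 2021. Consistent query answering for primary keys on path queries. In *PODS*.

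Livshits, E.; Kimelfeld, B.; and Roy, S. 2020. Computing optimal repairs for functional dependencies. *ACM Trans. Database Syst.* 45(1).

Lutz, C., and Sabellek, L. 2017. Ontology-mediated querying with the description logic EL: Trichotomy and linear Datalog rewritability. In *IJCAI*.

Lynch, N. 1977. Log space recognition and translation of parenthesis languages. *J. ACM* 24(4).

Majewski, K.; Masařík, T.; Novotná, J.; Okrasa, K.; Pilipczuk, M.; Rzążewski, P.; and Sokołowski, M. 2022. Max weight independent set in graphs with no long claws: An analog of the Gyárfás' path argument. arXiv:2203.04836.

Mayr, E. W., and Subramanian, A. 1992. The complexity of circuit value and network stability. *J. Comput. Syst. Sci.* 44(2).

Staworko, S.; Chomicki, J.; and Marcinkowski, J. 2012. Prioritized repairing and consistent query answering in relational databases. *Ann. Math. Artif. Intell.* 64(2–3).

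## A Appendix: Omitted Proofs

### A.1 Symmetry and Rays

A constant is *fresh* if it occurs in nothing chosen so far. For finite $X\supseteq S$, a *fresh $X$-copy* of a configuration is an $X$-conjugate whose constants outside $X$ are fresh.

Tuples of facts of a given length fall into finitely many $S$-conjugacy classes. Hence every $S$-invariant relation on facts is quantifier-free definable with parameters $S$, and algorithms may use it freely.

We also need a standard property of supports:

> (∗) For finite $X$ and $Y$, an object that is $X$-invariant and $Y$-invariant is $(X\cap Y)$-invariant. The same holds with increasing bijections of $\mathbb R$ in place of permutations.

Indeed, let $c\in X\setminus Y$. Maps that fix $(X\cup Y)\setminus\{c\}$ preserve the object and can move $c$, in either direction in the ordered case. Composing them with maps that fix $X$, we can send $c$ anywhere in its orbit under the maps fixing $X\setminus\{c\}$. So $c$ can be dropped from $X$.

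In Sections A.1–A.5, $K$ is an $S$-network and all facts belong to $K$.

**Lemma 1.** *(a) An infinite connected set in which each constant outside $S$ occurs finitely often contains a ray with any of its facts as root. (b) Every fact $\alpha$ is the root of a* fresh ray*, that is, one whose constants outside $S\cup\mathrm{const}(\alpha)$ are fresh.*

*Proof.* (a) By locality, all degrees in the set are finite. König's lemma, applied to a breadth-first tree, gives an infinite geodesic, which is induced. (b) Take $\alpha_0=\alpha$ and fresh $S$-copies $\alpha_1,\alpha_2,\dots$ of it. Join each $\alpha_i$ to $\alpha_{i+1}$ by a path whose other constants outside $S$ are fresh, and apply (a). ∎

A ray is *$X$-free* if it is anticomplete to its fresh $X$-copies. Its final segments are then $X$-free too. A fact $w$ *sees* an $X$-free ray if it has a neighbor on a fresh $X$-copy. In that case $w$ is the center of a claw: take three fresh copies and start each at the last neighbor of $w$.

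**Lemma 2.** *Let $p_0p_1\cdots$ be a ray and $X=S\cup\mathrm{const}(p_0)$. There is a largest $\ell$ such that $p_\ell p_{\ell+1}\cdots$ is not $X$-free. The support of $p_\ell$ meets that of $p_0$, and either $p_\ell$ sees $p_{\ell+1}p_{\ell+2}\cdots$ or $K$ contains a net.*

*Proof.* The whole ray is not $X$-free, since $p_0$ is its own copy. Late segments avoid $X\setminus S$ and are $X$-free by locality. So $\ell$ exists. By maximality and symmetry, $p_\ell$ equals its copy or has a neighbor on the copy of $p_\ell p_{\ell+1}\cdots$. In both cases it contains a constant of $X\setminus S$. If $p_\ell$ does not see $p_{\ell+1}\cdots$, then the segment and its copy are disjoint, and the only edge between them joins their roots. Three copies then form a net. ∎

### A.2 Proof of Proposition 1

The first claim follows from Lemmas 1 and 2.

**Links.** Take two junctions with no common constant outside $S$, and one leg of each. Far enough along each leg lies a fact whose support avoids the core and the other legs. Join these two facts by a path whose other constants outside $S$ are fresh. In the union of this path and the two initial segments, take a shortest path between the roots. We call it a *link*. It is induced and has length at least two. Its inner vertices are anticomplete to the cores, to the other legs, and to links built on other legs.

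**Gates.** A *repeater* is a junction whose core is a single fact, adjacent to two nonadjacent roots. One is obtained from a claw by dropping a leg, or from a net by dropping a leg and using a root as the core. We represent a bit by whether the core of a repeater is kept.

Now rank the core and roots of some junction, and declare each leg an input or an output. Its *raw function* maps the presence bits $a_i$ of the input roots to the bits saying which output roots are kept. Link every leg to its own repeater, and rank all facts in the direction from inputs to outputs. Kept and rejected facts alternate along a link. An input root whose predecessor is kept behaves as if it were deleted. The assembly therefore computes the raw function with certain fixed inputs and outputs negated. We call this function a *gate*.

A topologically sorted circuit over finitely many gates, in which each signal is used at most once, translates into a ranked dataset in $\mathrm{AC}^0$. Use one repeater per signal and one junction per gate occurrence, and rename the fixed junctions and links apart. For the constant 1, omit the input root of the repeater. For 0, omit its core as well.

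Evaluating such circuits is L-hard with AND gates, or with OR gates. It is NL-hard if the gate COPY, $p\mapsto(p,p)$, is added. Both claims follow from the time-stamped configuration graphs of logspace machines and closure under complement. Evaluation is CC-hard with comparators, and P-hard with AND, OR and COPY.

The raw functions we use are:

- net ranked $r_1,r_2,r_3$: $\ \neg a_1\wedge\neg a_2$;
- claw ranked $r_1,r_2,c,r_3$: $\ a_1\vee a_2$;
- claw ranked $r_1,c,r_2,r_3$: $\ (a_1,a_1)$;
- bowtie ranked $r_1,r_3,c,r_2,r_4$: $\ (\neg a_1\wedge a_3,\ a_1\wedge\neg a_3)$.

If some gate is not monotone, fixing all but one of its inputs gives negation. We can then correct all polarities and obtain the required gates.

Suppose that all gates are monotone. The first two items give AND or OR, and the third gives COPY. Each output of the bowtie gate differs from a constant at exactly one input, and these two inputs are antipodal. So one output is AND and the other is OR.

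Finally, a dual claw shares its third leg with a claw. Use the same link on that leg in both junctions, which is possible by starting far enough along it. One of the two gates is then true on one input and the other on three. So they are AND and OR, and the claw also gives COPY. ∎

### A.3 Proof of Proposition 2(a)

Assume that $K$ contains a claw and no dual claw.

Let $L$ be an $X$-free ray that some fact sees. A fact *touches* position $i$ if it is adjacent to the $i$th vertex of a fresh $X$-copy of $L$. By locality, only finitely many positions are touched. The facts touching the last such position form the *node* $N$ of $L$. A fresh $X$-copy of the segment starting at that position is a *handle* of $N$.

Thus, among the facts for which a handle is fresh, exactly those of $N$ have a neighbor on it, and that neighbor is its root. Every handle is a leg of a claw.

Let $B$ be the union of all nodes. The components of $K\setminus B$ are called *pieces*. Let $Q(N)$ be the set of facts adjacent to all of $N$. Let $Z(N)$ be the set of facts reachable from $N$ by paths that avoid $Q(N)$.

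**Lemma 3.**

- *(a) $K$ contains no net.*
- *(b) Every fact that sees a free ray belongs to its node.*
- *(c) On any ray, all members of a node have the same last neighbor, or none has a neighbor.*
- *(d) Distinct nodes are anticomplete. Fresh handles for the nodes of given facts are pairwise anticomplete.*
- *(e) For $v\in N$, $\mathrm{supp}(v)$ hits $Z(N)$. Moreover, $Z(N)$ meets no other node.*
- *(f) Let $\alpha$ lie in a piece $\Delta$. Every node with a neighbor in $\Delta$ is $(S\cup\mathrm{const}(\alpha))$-invariant, and $\mathrm{supp}(\alpha)$ hits $\Delta$ and all these nodes.*

*Proof.* (a) Link the legs of a net to three fresh claws. Two of the links have the same parity, so two centers $c,c'$ are joined by an induced path of odd length. Take this path as core, with two unused legs at $c$ and one at $c'$. Rank $r_1,r_2$, then the path from $c$ to $c'$, then $r_3$. Now $r_3$ is kept iff $r_1$ and $r_2$ are both deleted. This is a dual claw.

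(b) Suppose that $w\notin N$ sees $L$, and let $v\in N$. Take two fresh copies of $L$ and start each at the last neighbor of $w$. They give an induced path through $w$ between the roots $r_2,r_3$ of two handles. Add $v$ and a third handle, with root $r_1$. Rank $r_1$, then $v$, then the path from $r_2$ to $r_3$.

If $r_1$ is deleted, then $v$ is kept and $r_3$ is rejected. Otherwise $v$ is rejected, and $r_3$ is kept for exactly one of the two choices for $r_2$. This is a dual claw.

(c) Suppose that $v,w\in N$, that $u$ is the last neighbor of $v$ on the ray, and that $w$ has no neighbor from $u$ on. Every member of $N$ contains a constant of $X\setminus S$, so only finitely many lie on the ray. If one lies at or after $u$, replace $v$ by the last one and $u$ by its successor. We may thus assume that the segment from $u$ on avoids $N$.

Use this segment as first leg, with $r_1=u$. Add the core $\{v,w\}$ and two handles, and rank $r_1,v,r_2,w,r_3$. Then $r_3$ is kept iff $v$ and $w$ are both rejected, which happens iff $r_1$ and $r_2$ are both present. This is a dual claw.

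(d) If $v\in N\cap N'$, then (c), applied to a handle of $N'$, puts every $w\in N$ into $N'$. So distinct nodes are disjoint.

A handle that is fresh for some $v\in N$ contains no member of $N$, since otherwise (c) would give $v$ a neighbor beyond its root. It is therefore anticomplete to any handle of $N$ chosen afterwards. This proves the second sentence.

Finally, suppose that $v\in N$ and $v'\in N'\neq N$ are adjacent. Take two handles of $N'$ and one of $N$, and rank $r_1,r_2,v',v,r_3$. This is a dual claw.

(e) Suppose that $z\in Z(N)$ has support disjoint from that of $v$, or lies in another node. Take a path from $N$ to $z$ that avoids $Q(N)$. Append a fresh ray from $z$ in the first case, and a handle of the node of $z$ in the second. The appended facts are not adjacent to $v$, so they avoid $Q(N)$. By Lemma 1, some ray starts in $N$ and avoids $Q(N)$. But by (c), its second vertex is adjacent to all of $N$, a contradiction.

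(f) Put $X_\alpha=S\cup\mathrm{const}(\alpha)$. By (a) and (b), on any ray from $\alpha$ the fact $p_\ell$ of Lemma 2 lies in $B$.

Suppose that $z\in\Delta$ has support disjoint from that of $\alpha$. A path in $\Delta$ from $\alpha$ to $z$, together with a fresh ray from $z$, contains a ray from $\alpha$. All its facts whose supports meet $\mathrm{supp}(\alpha)$ lie in $\Delta$. So $p_\ell\in\Delta$, a contradiction.

Next, let $v\in N$ have a neighbor in $\Delta$. Form a ray from a shortest path through $\Delta$ from $\alpha$ to $v$, followed by a handle of $N$. Since nodes are disjoint, $N$ is invariant over $S$ and the constants of any one of its members. So if $N$ is not $X_\alpha$-invariant, then by (∗) a fresh $X_\alpha$-copy of $v$ lies in a different node. By (d), the segment from $v$ on is then $X_\alpha$-free. Again $p_\ell\in\Delta$, a contradiction.

Hence $N$ contains the fresh $X_\alpha$-copies of each of its members. By (e), a member and its copy have intersecting supports, so $\mathrm{supp}(\alpha)$ hits $N$. ∎

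**Replacing nodes by single facts.** For distinct nodes, $Z(N')$ avoids $Q(N)$, as otherwise it would contain $N$. It follows from (e) that $Z(N)$ and $Z(N')$ are anticomplete.

Let $\mathcal D\subseteq K$ be ranked. Each $\mathcal D\cap Z(N)$ is thin. Use the oracle to find the first member $v_N$ of $N$ in $\mathrm{Opt}(\mathcal D\cap Z(N))$, if there is one. Let $\mathcal D'$ consist of $\mathcal D\setminus B$ and these *representatives* $v_N$.

Scan $\mathcal D$ and $\mathcal D'$ in parallel. The outside neighbors of $Z(N)$ lie in $Q(N)$. So until a fact of $N\cup Q(N)$ is kept, both scans treat $Z(N)$ as if it were alone. If a fact of $Q(N)$ is kept first, all of $N$ is rejected in both scans. Otherwise the first one kept is $v_N$. Then all of $Q(N)$ is rejected in both scans, and $Z(N)$ is cut off.

By induction on time, $\mathrm{Opt}(\mathcal D)$ is therefore obtained from $\mathrm{Opt}(\mathcal D')$ by substituting $\mathrm{Opt}(\mathcal D\cap Z(N))$ on each $Z(N)$ whose representative is kept.

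**Reduction to reachability.** Let $\Delta$ be a piece and $v$ the representative of an adjacent node. Let $E$ be the set of earlier representatives of nodes adjacent to $\Delta$. For $A\subseteq E$, let $f_{\Delta,v}(A)$ say whether $v$ is kept in $(\mathcal D\cap\Delta)\cup A\cup\{v\}$. This set is thin by (f). We claim that $f_{\Delta,v}$ is constantly false or is a conjunction "$E_{\Delta,v}\subseteq A$".

If it is not monotone, it has a restriction "$u\notin A$". Attach two handles at $u$, with roots ranked first, and one at $v$, with root $r_3$ ranked last. Then $r_3$ is kept iff both other roots are deleted.

If it is monotone but not of the claimed form, some maximal false set omits two elements $u,u'$. This gives a restriction "$u\in A$ or $u'\in A$". Attach one handle at each of $u,u',v$, ranked as before. Then $r_3$ is kept iff both other roots are present. Both cases yield a dual claw, which proves the claim.

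The oracle thus determines $f_{\Delta,v}$ from its values on $E$ and on the sets $E\setminus\{u\}$. Representatives are pairwise nonadjacent. So by (O), $v$ is kept in $\mathcal D'$ iff $f_{\Delta,v}(E\cap\mathrm{Opt}(\mathcal D'))$ holds for every $\Delta$.

Draw an arc from each member of $E_{\Delta,v}$ to $v$. The rejected representatives are exactly those reachable from one that has a constantly false function. This is decidable in NL. A last round of oracle calls treats each piece, after deleting the neighbors of the kept representatives. ∎

### A.4 Proof of Proposition 2(b)

We use the following reformulation of extended strip decompositions.

**Definition 4.** A *strip structure* on a graph assigns to each vertex $v$ a set $h(v)$ of one, two or three *hubs*. Vertices with the same set form a *class*. A class with two hubs is a *strip*, and each of its vertices may *claim* some of these two hubs. All other vertices are *passive* and claim nothing. For $u,v$ in different classes:

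- (H1) if they claim a common hub, they are adjacent;
- (H2) if they are adjacent, then they claim a common hub or, up to exchanging them, either $h(u)=\{x\}$ and $v$ claims $x$, or $h(u)$ is a triple and $v$ claims two of its hubs.

Adjacent passive vertices lie in the same class. This gives:

> (P) If the ends of a path lie in strips and its inner vertices are passive, then the ends lie in the same strip or claim a common hub.

The next theorem is due to Chudnovsky and Seymour (2010) and Chudnovsky et al. (2020). It combines Theorems 6 and 9 as stated by Majewski et al. (2022).

**Theorem 3.** *Let $Z$ be a set of at least two vertices of a finite graph, no three of which lie in an induced tree. Then the graph has a strip structure in which no class meets three pairwise anticomplete induced paths that each have an end in $Z$.*

Order the constants outside $S$ like the reals, and let $\Gamma$ be the group of their increasing bijections. A *rung* of a strip is a path in it from a vertex claiming one hub to a vertex claiming the other. It may be a single vertex.

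**Lemma 4.** *If $K$ contains no claw, it has a $\Gamma$-invariant strip structure with the following properties.*

- *(a) A strip in which both hubs are claimed has a rung.*
- *(b) Each hub $x$ has a support $\mathrm{supp}(x)$, contained in $\mathrm{supp}(v)$ whenever $x\in h(v)$, such that $g\in\Gamma$ fixes $x$ iff it fixes $\mathrm{supp}(x)$. Only boundedly many hubs have their support inside a given set of $k$ constants.*
- *(c) Define the support of a class as the union of the supports of its hubs. Classes and claimed hubs have nonempty supports.*

*Proof.* Let $F\subseteq K$ be finite with $|F|\ge2$. For each $v\in F$ take a fresh ray from $v$. Cut it at a fact $z_v$ from which on all supports are disjoint from $\mathrm{supp}(v)$. In the union of these finite paths, each $z_v$ has degree one. A minimal induced tree through three of the $z_v$ would extend, along the discarded parts of the rays, to a claw. So Theorem 3 applies.

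Facts of $F$ with disjoint supports have anticomplete paths. Hence $F$ has a strip structure in which no class contains three facts with pairwise disjoint supports.

Apply this to all facts of $K$ whose supports lie in a large finite set, and number the hubs of each fact. For a pair of facts, record how many hubs they have, which are claimed and which coincide. By Ramsey's theorem, there are $3k$ constants over which this record depends only on the $\Gamma$-orbit of the pair. Use the same table on all of $K$. Every requirement, including transitivity of coincidence and the condition on classes, involves at most three facts. So we obtain a $\Gamma$-invariant strip structure on $K$ satisfying that condition.

For (a), split each offending strip $e$ with hubs $x,y$. Its components that contain a vertex claiming $x$ receive the hubs $x$ and $(e,x)$. The others receive $y$ and $(e,y)$. This preserves (H1), (H2) and invariance.

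For (b), least supports exist by (∗). An increasing map that preserves a finite set fixes it pointwise. So a hub is determined by its support and its orbit, and there are finitely many orbits.

For (c), a class with empty support would be $\Gamma$-invariant and would contain three facts with pairwise disjoint supports. If $v$ claimed a hub with empty support, a fresh $\Gamma$-image of $v$ would claim it from another strip. This contradicts (H1) and locality. ∎

Given any linear order on the input constants, $\Gamma$-invariant relations are quantifier-free definable, so algorithms may use them freely. The *zone* of a strip $e$ consists of the vertices whose hub set contains, or is contained in, that of $e$. By Lemma 4(c), $\mathrm{supp}(e)$ hits the zone. Zones and classes are therefore thin.

Consider any finite ranked graph $\mathcal D$ with a strip structure, and let $I=\mathrm{Opt}(\mathcal D)$. By (H1), all members of $I$ that claim a hub $x$ lie in one strip. This strip *takes* $x$ at the time of the first of them. For a strip $e$ and a set $F$ of its hubs, let $J_F$ be $\mathrm{Opt}$ of the zone of $e$ in $\mathcal D$, after deleting the vertices that claim a hub of $F$.

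The *greedy matching* of a graph with distinct edge times scans the edges in order and selects those whose ends are both still uncovered.

**Lemma 5.** *(a) If $F$ is the set of hubs of $e$ taken by other strips, then $I\cap e=J_F\cap e$. (b) From the sets $J_F$ one can define a graph $M$ with distinct edge times, made of one gadget per strip, such that a gadget covers a hub at time $t$ in the greedy matching iff its strip takes that hub at time $t$.*

*Proof.* (a) From the set defining $J_F$, remove also the passive vertices that have a hub in $F$, and call the rest $Y$. By (H2), these passive vertices have no neighbor in $Y$, so $J_F\cap Y=\mathrm{Opt}(Y)$.

No member of $I\cap e$ claims a hub of $F$. Every member of $I$ that claims another hub of $e$ lies in $e$. By (H2), it follows that every neighbor in $I$ of a vertex of $Y$ lies in $Y$. So $I\cap Y=\mathrm{Opt}(Y)$ by (O).

(b) Let $\tau(y,F)$ be the time of the first member of $J_F$ that claims $y$, or $\infty$ if there is none. Apply (a) to initial segments of the scan. It shows that $e$ takes $y$ at time $t$ iff $y$ is not yet taken and $t=\tau(y,F)$, where $F$ is the set of hubs of $e$ taken by other strips before $t$.

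Let $e$ have hubs $x,y$. If no member of $J_\emptyset$ claims a hub, all $J_F$ coincide and the gadget is empty. Otherwise let $v$ be the first that does, at time $\tau$. All $J_F$ agree before $\tau$. Below, $p$, $q$ and the far ends of pendant edges are new vertices, and edges with infinite time are omitted.

*Suppose that $v$ claims both hubs.* Use the edge $xy$ at time $\tau$, a pendant edge at $y$ at time $\tau(y,\{x\})$, and a pendant edge at $x$ at time $\tau(x,\{y\})$. If both hubs are available at $\tau$, the strip takes both. If one is not, the strip tries the other at the time of the corresponding pendant edge.

*Suppose that $v$ claims only $x$.* Then $e$ takes $x$ iff it is available at $\tau$. It then tries $y$ at time $\tau_1=\tau(y,\emptyset)$ after a success, and at time $\tau_0=\tau(y,\{x\})$ after a failure. Use an edge $xp$ at time $\tau$ and a pendant edge at $y$ at time $\max(\tau_0,\tau_1)$. If $\tau_0<\tau_1$, add $py$ at time $\tau_0$. If $\tau_1<\tau_0$, add $pq$ at time $\tau+\frac12$ and $qy$ at time $\tau_1$. The first edge at $y$ whose other end is uncovered comes at $\tau_1$ after a success and at $\tau_0$ after a failure.

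The claim follows by induction on time. ∎

The oracle provides the sets $J_F$, and hence $M$. The greedy matching is computable in CC (Mayr and Subramanian 1992). Indeed, keep complementary wires "uncovered" and "covered" for each vertex. For an edge $xy$, apply a comparator to "$x$ uncovered" and "$y$ covered", and another one with $x,y$ exchanged.

The matching tells us which strip takes each hub, and Lemma 5(a) then gives $I$ on all strips. A last round of oracle calls treats each passive class, after deleting the neighbors of the kept strip vertices. ∎

### A.5 Proof of Proposition 2(c)

Assume that $K$ also contains no bowtie. By Section A.4, it suffices to compute the greedy matching of $M$ in logarithmic space with the oracle. Fresh copies of hubs and strips are taken under $\Gamma$.

Let $H$ be the graph on the hubs claimed in $K$, whose edges are the strips in which both hubs are claimed. Write $y\le x$ if $\mathrm{supp}(y)\subseteq\mathrm{supp}(x)$. An *escape* from $x$ is a path of $H$ that starts at $x$, contains no other hub $y\le x$, and ends with an edge whose support is disjoint from $\mathrm{supp}(x)$. A hub is *big* if it has an escape. In a copy of an escape that is fresh over $\mathrm{supp}(x)$, every hub but $x$ is new, and the support of the last edge is entirely fresh.

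For each component $\Delta$ of $H$ minus the big hubs, the strips in which a hub of $\Delta$ is claimed form a *block*. Every other strip is a block by itself. The *terminals* of a block are the big hubs claimed in it.

**Lemma 6.** *A block has boundedly many terminals, and the union of the zones of its strips is thin.*

*Proof.* This is clear for a single strip, so let $w\in\Delta$. There is no path of $H$ from $w$ whose last edge has support disjoint from $\mathrm{supp}(w)$ and whose hubs $y\le w$ all lie in $\Delta$. Indeed, the last such $y$ would not be the end of the path, by Lemma 4(c). The rest of the path would then be an escape from $y$.

A terminal $y\not\le w$ would give such a path: go through $\Delta$ to $y$ and follow a fresh escape. So Lemma 4(b) bounds the number of terminals.

A hub $w'\in\Delta$ with support disjoint from $\mathrm{supp}(w)$ would also give such a path. Go through $\Delta$ to $w'$ and, unless the last edge has support $\mathrm{supp}(w')$, append a copy of it that is fresh over $\mathrm{supp}(w')$. Hence $\mathrm{supp}(w)$ meets the support of every hub in $\Delta$, and of every terminal.

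Each strip of the block has a hub in $\Delta$. So $\mathrm{supp}(w)$ hits its zone, except possibly for a passive class attached to a hub that is not claimed in the strip. By (H2), such a class is anticomplete to the rest of the zone and has no effect on the gadget. We leave these classes out of zones, here and in the rest of this subsection. ∎

For a block $\Lambda$, let $M_\Lambda$ be the union of its gadgets. A *crossing* in a graph with terminals consists of an edge $xy$ and four paths to terminals that avoid this edge, two starting at $x$ and two at $y$. The paths may have length zero, and they are disjoint except for common starting vertices.

**Lemma 7.** *No $M_\Lambda$ has a crossing.*

*Proof.* Suppose that one does. Vertices of $M$ other than hubs have degree at most two. So $x$ and $y$ are hubs, and some fact $v$ claims both. The four paths give paths of $H$, which we prolong by fresh escapes.

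Replace each edge of these paths by a shortest rung, chosen fresh over the support of its strip. In a shortest rung, each hub is claimed by just one end. By (H1) and (H2), we obtain four induced paths, whose edges to $v$ and to each other are exactly those of a bowtie. The support of the last fact of each path avoids $v$ and the other three paths. Appending fresh rays and applying Lemma 1(a) gives a bowtie. ∎

An *environment* gives each terminal $x$ a time $t_x\le\infty$, different from all edge times, at which $x$ is covered from outside if it is still uncovered. Let $c_x\le\infty$ be the time at which $x$ becomes covered in the resulting greedy scan.

**Lemma 8.** *Consider a finite graph with distinct edge times, a set of terminals and no crossing. Each terminal $x$ has a time $\delta_x$, a set $P_x$ of terminals $y$ with $\delta_y<\delta_x$, and a function $g_x$, such that the sets $P_x$ are pairwise disjoint and, in every environment,*
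$$c_x=\min\bigl(t_x,\ \delta_x,\ g_x((b_y)_{y\in P_x})\bigr),\qquad\text{where } b_y=[c_y<\delta_y].$$
*Each $\delta_x$ and each value of $g_x$ is an edge time or $\infty$.*

*Proof.* We repeatedly delete edges and vertices. Each vertex $v$ of the remaining graph $M'$ carries a set $P_v$ of deleted terminals and a function $g_v$ of their bits. The finite values of $g_v$ are times of deleted edges. Initially $P_v=\emptyset$ and $g_v=\infty$. Put $\rho_v=\min(t_v,g_v)$ for terminals and $\rho_v=g_v$ otherwise. Call $v$ *live* if it is a terminal or $g_v$ is not constant. We maintain three invariants.

1. Each vertex of $M'$ is covered at the same time as in the scan of $M'$ in which every $v$ is covered from outside at time $\rho_v$.
2. The sets $P_v$ of the remaining vertices and of the deleted terminals are pairwise disjoint.
3. The live vertices $v$ have pairwise disjoint paths $T_v$ to terminals, whose vertices other than $v$ are deleted. For a terminal, $T_v$ has length zero.

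Let $xy$ be the earliest edge of $M'$, at time $s$.

*Case 1: one end, say $y$, is not live.* If $g_y<s$, delete the edge. Otherwise $x$ is covered at time $\min(\rho_x,s)$, and $y$ is covered at time $s$ iff $\rho_x>s$. Delete $x$, and change $g_y$ to $s$ whenever $\rho_x>s$.

If $x$ is a terminal, set $\delta_x=s$ and freeze $P_x$ and $g_x$. Then $\rho_x>s$ iff $b_x=0$, and we add $x$ to $P_y$. If $x$ is not a terminal, add $P_x$ to $P_y$. If $y$ becomes live, then $x$ was live, and $T_x$ extends to $T_y$.

*Case 2: both ends are live.* Two disjoint paths in $M'-xy$ from $\{x,y\}$ to terminals would form a crossing with $T_x$ and $T_y$. By Menger's theorem, a set $C$ of at most one vertex meets all such paths. Let $Y$ be the set of vertices reachable from $\{x,y\}\setminus C$ in $M'-C$. It is nonempty and contains no terminal. Delete it.

If $C=\{c\}$ and $c$ has a neighbor in $Y$, then $Y$ affects the rest only by covering $c$. Let $g$ be the time at which this happens in the scan of $Y\cup\{c\}$ alone, with outside times $\rho_v$ for $v\in Y$. Replace $g_c$ by $\min(g_c,g)$, and add all $P_v$ with $v\in Y$ to $P_c$. If $c$ needs a path $T_c$, go through $Y$ to $x$ or $y$ and continue along $T_x$ or $T_y$.

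When no edge is left, set $\delta_x=\infty$ for the remaining terminals. Terminals are deleted at increasing times, so $\delta_y<\delta_x$ for $y\in P_x$. ∎

**Tabulating the blocks.** A block has polynomially many environments, up to the relative order of times. To evaluate one, take the zones of the block in $\mathcal D$. For each terminal $x$ with finite $t_x$, add a vertex at time $t_x$ that claims only $x$, in a strip of its own. By Lemma 5, $\mathrm{Opt}$ of this graph gives the times at which its hubs are covered.

The graph is thin up to boundedly many vertices. So we try each choice of which added vertices are kept, delete their neighbors, call the oracle, and test (O). From the resulting table we find, by exhaustive search in logarithmic space, data $\delta^\Lambda_x,P^\Lambda_x,g^\Lambda_x$ as in Lemma 8.

**Combining the blocks.** Now let $c_x$ be the time at which a big hub $x$ is covered in $M$. Each block $\Lambda$ runs in the environment with $t_x=c_x$ if another block covers $x$, and $t_x=\infty$ otherwise. Hence
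$$c_x=\min_\Lambda\ \min\bigl(\delta^\Lambda_x,\ g^\Lambda_x(b^\Lambda)\bigr),\qquad b^\Lambda_y=[c_y<\delta^\Lambda_y].$$
Put $\delta(x)=\min_\Lambda\delta^\Lambda_x$ and $b_x=[c_x<\delta(x)]$. Then $b^\Lambda_y=b_y$ if $\delta^\Lambda_y=\delta(y)$, and $b^\Lambda_y=1$ otherwise. So it suffices to compute the bits $b_x$.

Fix $x$, and obtain $\hat b^\Lambda$ from $b^\Lambda$ by setting to 1 the bits of those $y\in P^\Lambda_x$ with $\delta^\Lambda_y\ge\delta(x)$. These are the bits of the environment in which such $y$ are covered, at the latest, just before $\delta(x)$. That change does not affect whether $x$ is covered before $\delta(x)$. So for every $\Lambda$, we have $b_x=1$ iff $\min(t_x,g^\Lambda_x(\hat b^\Lambda))<\delta(x)$. The block that covers $x$ has $t_x=\infty$, and thus
$$b_x=\bigvee_\Lambda\ [g^\Lambda_x(\hat b^\Lambda)<\delta(x)].$$

A bit $b_y$ occurs on the right only if $y\in P^\Lambda_x$ and $\delta^\Lambda_y=\delta(y)<\delta(x)$. The edge time $\delta(y)$ determines $\Lambda$, and the sets $P^\Lambda_x$ of one block are disjoint. So each bit occurs at most once, and there are no cycles.

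The equations therefore form Boolean formulas built from disjunctions and gates of bounded arity. These can be evaluated in logarithmic space by visiting the largest subformula first (Lynch 1977). This gives all times $c_x$ and so the environment of each block. One more round of oracle calls gives the matching inside the blocks. ∎

### A.6 Proof of Proposition 3

**Lemma 9.** *Let $K$ be a component of an $S$-local set. If $K$ has an edge and is not an $S$-network, then $\mathrm{supp}(\alpha)$ hits $K$ for every $\alpha\in K$.*

*Proof.* $K$ is invariant over $S$ and the constants of any one of its members. If two members had disjoint supports, it would be $S$-invariant by (∗). ∎

**Lemma 10.** *Assume that no $S$-network contains a dual claw. Let $W$ be $S$-local and $S\subseteq X\subseteq Y$ with $Y$ finite. Let $\Pi\subseteq W$ be finite and connected, and let $\beta\in W$ be adjacent to some $\alpha\in\Pi$. Suppose that*

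1. *$\beta$ shares no constant outside $X$ with $\Pi$ or $Y$;*
2. *$\Pi$ is anticomplete to its fresh $Y$-copies;*
3. *some consistent dataset contains an $X$-conjugate of $\beta$ and of each fact of $\Pi$.*

*Then $\Pi$ is hit by at most $k$ constants of $Y\setminus S$.*

*Proof.* By condition 1, we are done whenever $\mathrm{supp}(\beta)$ hits $\Pi$. By Lemma 9, we may thus assume that the component $K$ of $W$ containing $\Pi$ is an $S$-network.

Let $g\in\Gamma$ fix $Y\cup\mathrm{const}(\beta)$ and send the other constants of $\Pi$ to fresh ones. Then $\Pi$ and $g\Pi$ are anticomplete and share only constants of $Y$.

*Suppose that $K$ contains a claw.* We use Lemma 3.

Assume first that $\beta$ lies in a node $N$. Then $\alpha$ lies in $N$ or in a piece adjacent to $N$. Either way, $N$ is invariant over $S\cup\mathrm{const}(\alpha)$, as well as over $S\cup\mathrm{const}(\beta)$. By (∗), $N$ and $Q(N)$ are $X$-invariant. By condition 3, $\Pi$ avoids $Q(N)$. So $\Pi\subseteq Z(N)$, which is hit by $\mathrm{supp}(\beta)$.

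Assume next that $\beta$ lies in a piece $\Delta$. If $\Pi\subseteq\Delta$, then $\mathrm{supp}(\beta)$ hits $\Pi$. Otherwise $\Pi$ contains a member $v$ of a node $N$ adjacent to $\Delta$, and $gv\in N$ by Lemma 3(f). Since $gv$ has no neighbor in $\Pi$, the set $\Pi$ avoids $Q(N)$. So $\Pi\subseteq Z(N)$ is hit by $\mathrm{supp}(gv)$, and hence by $\mathrm{supp}(gv)\cap Y$.

*Suppose that $K$ contains no claw.* We use Lemma 4.

If all facts of $\Pi$ are passive, they lie in one class, whose hub set contains or is contained in $h(\beta)$. Then $\mathrm{supp}(\beta)$ hits $\Pi$.

Otherwise take a shortest path in $\Pi\cup\{\beta\}$ from $\beta$ to a fact $u\in\Pi$ that lies in a strip $e$. By (P) and (H2), either $\beta\in e$ or $u$ claims a hub of $\beta$. In the second case $gu$ claims the same hub and is not adjacent to $u$. So $gu\in e$ in both cases. Therefore $g$ fixes $\mathrm{supp}(e)$ and both hubs of $e$, and $\mathrm{supp}(e)\subseteq Y$.

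If $\Pi$ met another strip, then by (P) it would contain $u'\in e$ and $w\notin e$ that claim a common hub. Then $gu'$ would be adjacent to $w$, contrary to condition 2. So $\Pi$ lies in the zone of $e$ and is hit by $\mathrm{supp}(e)$. ∎

**Choosing the constants.** Put $m=(6k+3)^{k+1}$ and $S_0=S$. Given $S_j$, partition $I$ by $S_j$-conjugacy. In each part, choose a maximal family of facts with pairwise disjoint $S_j$-supports. If the family has at most $k$ members, add its constants. This defines $S_{j+1}$.

Let $S'=S_m$. The number of parts at each step is computably bounded in terms of $|S_j|$, which gives the bound $b(s)$. The constants of $S_{j+1}\setminus S_j$ are said to have *level* $j$. Let $U$ be the set of $S'$-conjugates of facts of $I$.

For $j<m$, call $\alpha\in U$ *$j$-bad* if it is adjacent to a fresh $S_j$-copy of some $\beta\in U$. Let $W_j$ be the set of $S_j$-conjugates of the facts of $U$ that are not $j$-bad. It is $S_j$-local by definition.

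*A $j$-bad fact contains a constant of level $j$.* Suppose that $\alpha$ is $j$-bad because of $\beta$ and contains no such constant. Then neither does its $S'$-conjugate in $I$. So either its $S_j$-support is empty, or the family chosen in its part has more than $k$ members. Let $\beta^*\in I$ be an $S'$-conjugate of $\beta$. In both cases, $I$ contains an $S_j$-conjugate $\alpha^*$ of $\alpha$ whose $S_j$-support is disjoint from that of $\beta^*$. Then $\alpha^*$ and $\beta^*$ are adjacent, although $I$ is consistent.

**Finding a good level.** It remains to show that each component of $U$ has no $j$-bad fact for some $j<m$, since it then lies in $W_j$. Suppose that some component has a $j$-bad fact for every $j<m$. For $n=0,\dots,k+1$, we construct a finite connected set $C_n\subseteq U$ and an interval $J_n$ of $(6k+3)^{k+1-n}$ levels such that

- $C_n$ contains a $j$-bad fact for every $j\in J_n$, and
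- every fact of $C_n$ contains at least $n$ constants that have a level outside $J_n$.

For $n=k+1$ this is absurd. For $n=0$, connect one bad fact of each level inside the component.

Given $C_n$, let $j$ be the middle level of $J_n$, and let $\alpha\in C_n$ be $j$-bad because of $\beta$. Choose a maximal connected set $\Pi_0\subseteq C_n$ that contains $\alpha$ and is hit by a set $A$ of at most $k$ constants with levels in $J_n$. The set $\{\alpha\}$ qualifies, so $\Pi_0$ exists. If $\Pi_0\ne C_n$, let $\gamma\in C_n\setminus\Pi_0$ have a neighbor in $\Pi_0$.

The constants of $A$, $\beta$ and $\gamma$ occupy at most $3k$ levels. On each side of $j$, the interval $J_n$ contains $3k+1$ disjoint intervals of the length required for $J_{n+1}$. So there are such intervals $J^-$ below $j$ and $J^+$ above $j$ that avoid these levels.

If $\Pi_0$ contains an $i$-bad fact for every $i\in J^-$, or for every $i\in J^+$, take that interval as $J_{n+1}$ and put $C_{n+1}=\Pi_0$. The set $A$ supplies the additional constant. This covers the case $\Pi_0=C_n$.

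Otherwise there are $i\in J^-$ and $i'\in J^+$ for which $\Pi_0$ has no bad fact. Neither $\beta$ nor $\gamma$ is bad for $i$ or $i'$. So $\Pi=\Pi_0\cup\{\gamma\}$ lies in $W_i\cap W_{i'}$. A fresh $S_j$-copy $\beta'$ of $\beta$ lies in $W_i$ and is adjacent to $\alpha$.

Apply Lemma 10 to $W_i$, $\Pi$, $\beta'$ and $S_i\subseteq S_j\subseteq S_{i'}$. Condition 1 holds by freshness. Condition 2 holds because $\Pi$ is a connected subset of $W_{i'}$ with an edge. Condition 3 is witnessed by $I$. So $\Pi$ is hit by at most $k$ constants with levels in $J_n$. This contradicts the maximality of $\Pi_0$. ∎

### A.7 Proofs of the Main Results

**Proof of Theorem 1.** The lower bounds are given by Proposition 1, and the scan runs in polynomial time. Consider cases 2–5, and let $\mathcal C$ be CC, NL, L or FO accordingly. We prove the following by induction on $d$.

> For every $s$, $\mathrm{Opt}(\mathcal D)$ is computable in $\mathcal C$, given as parameters a set $S$ of at most $s$ constants, including those of $\mathcal T$, such that all $S$-supports in $\mathcal D$ have size at most $d$.

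The theorem is the case $d=k$. For $d=0$ there are boundedly many facts, and we test (O) on every subset.

Let $d>0$. Call a pair $(S',U)$ *good* if $S\subseteq S'$, $|S'|\le b(s)$, the set $U$ is $S'$-invariant, and each component of $U$ lies in an $X$-local set with $S\subseteq X\subseteq S'$. Up to renaming constants, there are finitely many good pairs.

For each good pair with $S'\subseteq S\cup\mathrm{const}(\mathcal D)$, we compute $\mathrm{Opt}(\mathcal D\cap U)$, treating each component of $U$ separately. Lying in the same component is an $S'$-invariant relation. So is the assignment to each component of the first suitable $X$-local set in a fixed list. The component lies in one component $K$ of that set. By Lemma 9, $K$ is a single fact, is thin over $X$, or is an $X$-network.

The induction hypothesis, with $b(s)+k$ parameters, handles thin sets. Networks do not exist in case 5. In cases 2–4 they are handled within $\mathcal C$ by Proposition 2, with the induction hypothesis as oracle.

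Finally, we output a result that satisfies (O) in $\mathcal D$. Any such result equals $\mathrm{Opt}(\mathcal D)$. By Proposition 3, some good pair has $\mathrm{Opt}(\mathcal D)\subseteq U$, and this pair produces one.

The recursion has bounded depth, so the closure properties of $\mathcal C$ complete the argument. In case 5, each step consists of quantifying over boundedly many constants, applying quantifier-free definitions and testing (O). This yields a first-order formula. ∎

**Proof of Theorem 2.** The induction above only involves sets of constants whose size is at most a number $s^*$, computable by iterating $s\mapsto b(s)+k$. If there is no $X$-network with $|X|\le s^*$, the induction yields a rewriting. If there is one, then $\mathrm{Keep}(\mathcal T)$ is L-hard. It is then not FO-rewritable, because parity is not in $\mathrm{AC}^0$ (Furst, Saxe, and Sipser 1984).

Up to renaming, there are finitely many $X$-invariant sets with $|X|\le s^*$. Locality is checked on the finitely many conjugacy classes of pairs. The relations "at distance at most $n$" form an increasing, computable sequence of unions of such classes, which stabilizes as soon as two consecutive terms agree. So the connectivity relation is computable. We can therefore find the networks and the good pairs, and construct the rewriting. ∎

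**Proof of Corollary 1.** For (a), evaluate the query on $\mathrm{Opt}(\mathcal D)$. In the DL-Lite case, use its first-order rewriting (Calvanese et al. 2007).

For (b), the formula constructed in case 5 uses the ranking only to test (O), and its correctness uses only (O). It therefore works for every total priority relation, and we substitute the first-order definition of $\succ$.

For (c), sort the facts by the length of the longest $\succ$-chain leading to them, breaking ties by input position. As $\succ$ is acyclic, this is computable in NL. The resulting ranking extends $\succ$, so its optimal repair is completion-optimal, and Theorem 1 applies. ∎
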